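# From Weak Learning to Strong Learning with Optimal Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play (FP) and related algorithms learn weakly: an empirical distribution approaches equilibrium, but the strategies used in individual rounds need not. Swenson, Kar and Xavier proposed a way to make a robustly convergent FP-type algorithm learn strongly, so that these strategies converge almost surely. Their players attach tags to their actions and maintain a record of play going back to the first round. We determine how much of the past is needed. Every weakly convergent FP-type algorithm, robust or not, has a strongly convergent variant whose players have no tags, clock or internal state and see only the last $R(t)$ action profiles, provided that $R(t)/\log t\to\infty$. This condition is necessary, already in $2\times2$ games and even for players with a clock. If also $R(t)\le t^a$ with $a<1$, the optimal almost sure error has order $\sup_{s\ge t}\sqrt{\log s/R(s)}$.

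## 1. Introduction

In fictitious play, each player best responds to the empirical distribution of her opponents' past actions. In several important classes of games these distributions converge to the set of Nash equilibria. This is called *weak learning*. The strategies actually used may nevertheless cycle forever among pure actions. *Strong learning* requires that the period-by-period mixed strategies themselves approach equilibrium, almost surely.

The main theorem of Swenson, Kar and Xavier [1, Theorem 5.1] converts weak learning into strong learning for FP-type algorithms. A player usually samples from the strategy learned so far, and occasionally takes a step of the underlying algorithm. The theorem assumes small steps, Lipschitz prediction and output maps, and convergence under every vanishing perturbation of the best responses. It also needs information beyond the observed actions. Players must be told, for instance by tags, which actions were steps of the algorithm, and they must store a summary of all such steps.

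We ask what can be done by players who store nothing and see only the last $R(t)$ rounds. Hart and Mas-Colell [3] showed that stationary uncoupled rules with bounded recall cannot guarantee strong learning, even approximately. We find the exact threshold.

Our first contribution is a stronger conversion theorem (Theorem 5.1). If $R(t)/\log t\to\infty$, every weakly convergent FP-type algorithm has a strongly convergent variant in which each strategy is a fixed function of the last $R(t)$ action profiles. Only one run of the algorithm has to converge. No robustness, step-size or continuity assumption is needed, and no tags are used. The conversion adds an error of order

$$\varepsilon(t):=\sup_{s\ge t}\sqrt{\frac{\log s}{R(s)}}.\tag{1.1}$$

Our second contribution is a matching converse (Theorem 5.2). If $R(t)/\log t\not\to\infty$, a player with a given rule can strongly learn only countably many strategies, however much her opponents remember. Above the threshold, and for $R(t)\le t^a$ with $a<1$, the order (1.1) cannot be improved.

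The general construction uses a code. For classical FP we also analyze a simple rule that needs none: repeat a randomly chosen recent action, and occasionally best respond (Theorem 4.1).

### 1.1. Related Work

The distinction between the two kinds of learning goes back to Jordan [5] and Fudenberg and Kreps [6]. Robustness of FP-type algorithms is studied in [2, 4], and [2] treats asynchronous FP. We do not rely on [1, Theorem 5.1]. A lemma in its proof infers that the difference of two players' step counts tends to zero because their ratio tends to one, and that inference is not valid.

Regret testing gives almost sure convergence in generic games [7]. More recently, Cai, Luo, Wei and Zheng [8] converted average-iterate convergence into last-iterate convergence for games with linear utilities. Nearly optimal last-iterate rates for zero-sum games with observed actions appear in [9, 10]. All these learners keep an internal state. Cheng, Sun and Feng [11] obtain strong convergence with optimal regret in a known $2\times2$ game, using only the date and the opponent's action count over the whole past. Their players, like ours, communicate through small biases.

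The closest work on recall is [3]. It shows that finite recall suffices for convergence of empirical distributions to approximate equilibria, whereas convergence of strategies is possible with finite *memory* but not with finite *recall*. See also [12] for finite-memory dynamics that are near equilibrium in most rounds. Our converse makes quantitative the idea in [3] of confusing two games that share one player's payoffs.

Growing recall was studied for zero-sum repeated games by Neyman and Okada [13]; see also [14]. Recording a state in recent actions is a standard device in bounded-recall folk theorems [15, 16]. Here it must be done with vanishing changes to a mixed strategy that the reader of the record does not know. Best responding to a recent window goes back to Young [17], and communicating payoffs through play appears in [18]. Our codebook comes from the usual random coding argument.

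Section 2 fixes notation, and Section 3 reviews FP and introduces a family of test games. Section 4 treats the simple rule. Section 5 states and proves the general results, Section 6 applies them, and Section 7 concludes. Supporting lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Setup and Notation

A finite game $\Gamma$ has $n\ge2$ players. Player $i$ has an action set $Y_i$ of size $m_i\ge2$ and a utility $u_i$ on $Y=\prod_iY_i$. Her simplex of mixed strategies is $\Delta_i$, with vertices $e_1,\dots,e_{m_i}$, and $\Delta^n=\prod_i\Delta_i$. We identify actions with vertices, and a profile $p\in\Delta^n$ with the product distribution it defines on $Y$.

Write $U_i$ for expected utility, $BR_i^\eta(p_{-i})$ for the set of pure $\eta$-best responses, and $BR_i=BR_i^0$. Let

$$\operatorname{gap}(p):=\max_i\max_{p_i'\in\Delta_i}\big(U_i(p_i',p_{-i})-U_i(p)\big).$$

The set $NE$ of Nash equilibria is the zero set of this function. Throughout, $\|\cdot\|$ is the maximum norm, $d$ is the associated distance, and logarithms are natural.

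### 2.2. Repeated Play

In round $t\ge1$, player $i$ chooses $g_i(t)\in\Delta_i$ as a function of past action profiles. The actions $a_i(t)\sim g_i(t)$ are then drawn independently and publicly observed. Strong learning of a set $E\subset\Delta^n$ means that $d(g(t),E)\to0$ almost surely (a.s.).

A *recall function* is a sequence with $R(0)=0$, $R(1)=1$ and $R(t+1)-R(t)\in\{0,1\}$. The *window* after round $t$ is

$$W(t):=\big(a(t-R(t)+1),\dots,a(t)\big).$$

Player $i$ has *recall $R$* if $g_i(t+1)=F_i(t,W(t))$ for some rule $F_i$. The rule is *stationary* if it does not depend on its first argument. It is *uncoupled* if it is chosen using only $u_i$ and payoff-independent data, such as the action sets and the function $R$. Our threshold condition is the following.

**A.1.** $R(t)/\log t\to\infty$. Equivalently, $\varepsilon(t)\to0$.

## 3. Fictitious Play

### 3.1. Weak Convergence

In classical FP, $q(t)=\frac1t\sum_{s\le t}a(s)$ and $a_i(t+1)\in BR_i(q_{-i}(t))$. More generally, a sequence $q(t)\in\Delta^n$ is a *generalized weakened FP* (GWFP) process if

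$$q(t+1)=q(t)+\gamma(t+1)\big(b(t)-q(t)+M(t+1)\big),\qquad b_i(t)\in BR_i^{\eta_t}(q_{-i}(t)),\tag{3.1}$$

where $\eta_t\to0$, $0<\gamma(t)\to0$, $\sum_t\gamma(t)=\infty$, and, for every $T>0$,

$$\lim_{t\to\infty}\ \sup_k\Big\{\Big\|\sum_{s=t+1}^k\gamma(s)M(s)\Big\|:\ \sum_{s=t+1}^k\gamma(s)\le T\Big\}=0.\tag{3.2}$$

**Theorem 3.1** ([4, Corollary 5]; see also [2, Lemma 4.2]). *In two-player zero-sum games, potential games and generic $2\times m$ games, every GWFP process satisfies $d(q(t),NE)\to0$.*

### 3.2. A Family of Test Games

Consider two players with two actions each, who use their first actions with probabilities $x$ and $y$. For $\theta\in[1/4,3/4]$, define $\Gamma_\theta$ by

$$U_1=x(y-\tfrac12),\qquad U_2=y(\theta-x).$$

Its unique equilibrium $p^\theta$ has $(x,y)=(\theta,1/2)$. Its best responses are those of the zero-sum game with payoff $(x-\theta)(y-\frac12)$, so FP learns $p^\theta$ weakly. Player 1 must come to play $\theta$, although her utility does not depend on $\theta$.

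These games suggest the scale (1.1). Under equilibrium play, a window of length $R$ looks typical of a parameter at distance $\eta$ from $\theta$ with probability $e^{-O(\eta^2R)}$. Unless $\eta^2R$ is at least of order $\log t$, such windows should keep occurring. Theorem 5.2 makes this precise.

## 4. Strong Convergence in Classical Fictitious Play

### 4.1. Windowed Variant of Classical FP

Let $\hat q(t)$ be the average of the action profiles in $W(t)$. In *windowed FP*,

$$g_i(t+1)=\rho(t)b_i(t)+(1-\rho(t))\hat q_i(t),\qquad b_i(t)\in BR_i(\hat q_{-i}(t)),\tag{4.1}$$

where $\rho(t)\in(0,1]$ is deterministic. This is the mixture used in [1], with the average of all tagged actions replaced by the average of all recent actions. We assume:

**A.2.** $\rho(t)\to0$, $\ \rho(t)R(t)/\log t\to\infty$, and $t\rho(t)/R(t)\to\infty$.

**A.3.** $R(s)/R(t)\to1$ and $\rho(s)/\rho(t)\to1$ whenever $t\to\infty$ and $s/t\to1$.

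For example, let $\log_k$ denote the $k$-fold iterated logarithm, with $k\ge2$. For large $t$ one may take $R(t)=\lceil\log t\cdot\log_kt\rceil$ and $\rho(t)=(\log_{k-1}R(t))^{-1/2}$. With fixed tie-breaking, this rule is stationary.

### 4.2. Main Result for Classical FP

**Theorem 4.1.** *Let $\Gamma$ be a game in which every GWFP process converges to $NE$, such as a game listed in Theorem 3.1. Under **A.2–A.3**, windowed FP satisfies $d(g(t),NE)\to0$ a.s., starting from any finite history.*

*Proof.* We show that a differently weighted average of the window is a GWFP process. With $r=R(t)$, set

$$\tilde q(t):=\frac{2}{r(r+1)}\sum_{k=1}^r k\,a(t-r+k),\qquad \kappa(t):=\frac2{r+1}.\tag{4.2}$$

By Lemma 1 (see the appendix), $v(t):=\tilde q(t)-\hat q(t)\to0$ a.s. Direct calculation gives

$$\tilde q(t+1)-\tilde q(t)=\kappa(t+1)\cdot\begin{cases}a(t+1)-\hat q(t),&R(t+1)=R(t),\\ a(t+1)-\tilde q(t),&R(t+1)=R(t)+1.\end{cases}$$

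Hence $\tilde q$ satisfies the recursion in (3.1), with $\gamma(s)=\kappa(s)\rho(s-1)$ and

$$\gamma(s)M(s)=\gamma(s)v(s-1)+\kappa(s)\big(a(s)-g(s)\big)-\kappa(s)\big(R(s)-R(s-1)\big)v(s-1).\tag{4.3}$$

Since $v(t)\to0$, each $b_i(t)$ is an $o(1)$-best response to $\tilde q_{-i}(t)$. By **A.2**, $\gamma(t)\to0$ and $t\gamma(t)\to\infty$, so $\sum_t\gamma(t)=\infty$.

It remains to check (3.2). Fix $T$, and let $k_t$ be the largest $k$ allowed there. Since $t\gamma(t)\to\infty$, we have $k_t/t\to1$. Then **A.3** gives $k_t-t=O(R(t)/\rho(t))$, and therefore

$$\sum_{s=t+1}^{k_t}\kappa(s)^2=O\Big(\frac1{\rho(t)R(t)}\Big).$$

Sum (4.3) over $t<s\le k$, where $k\le k_t$. The first term contributes at most $T\sup_{s\ge t}\|v(s)\|\to0$. The third contributes at most $2(R(k_t)-R(t))/R(t)\to0$. The second gives a martingale. By the maximal Azuma–Hoeffding inequality, its largest norm exceeds $\eta$ with probability $O(e^{-c\eta^2\rho(t)R(t)})$, where $c=c(T)>0$. This is summable in $t$ by **A.2**, so (3.2) holds a.s.

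Thus $d(\tilde q(t),NE)\to0$ a.s. Finally, $\|g(t+1)-\tilde q(t)\|\le\rho(t)+\|v(t)\|\to0$. ∎

## 5. General Setup

### 5.1. Learning Schemes

A *learning scheme* $\Psi$ has finite, payoff-independent state sets $Z_i(k)$ for $k\ge1$. It generates states $z_i(k)\in Z_i(k)$ and outputs $\xi_i(k)\in\Delta_i$ by

$$z_i(k+1)=\beta_i(k,z(k)),\qquad \xi_i(k)=\phi_i(k,z(k)),$$

where $z=(z_1,\dots,z_n)$. The initial state $z_i(1)$ and the maps $\beta_i,\phi_i$ are arbitrary, except that they depend on the utilities only through $u_i$. The scheme learns $E\subset\Delta^n$ weakly if:

**A.4.** $d(\xi(k),E)\to0$.

For a positive integer $D$, the scheme has *degree $D$* if $|Z_i(k)|\le(2k)^D$ for all $i$ and $k$.

Every scheme has finite degree after being slowed down. Choose $D$ with $2^D\ge\max_i|Z_i(1)|$ and set $k_1=1$. Let $k_{\nu+1}=k_\nu+1$ if $\max_i|Z_i(k_\nu+1)|\le(2\nu+2)^D$, and let $k_{\nu+1}=k_\nu$ otherwise. Then $k_\nu\to\infty$. The scheme with states $z(k_\nu)$ and outputs $\xi(k_\nu)$ has degree $D$ and inherits **A.4**.

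### 5.2. Examples

An FP-type algorithm in the sense of [1] forms $q_i(k)=f_i^q(H_i(k),k)$ from player $i$'s action history $H_i(k)$. The player best responds to a prediction $f_i^p(q(k))$, and her output is $\xi_i(k)=f_i^\xi(q(k))$. Once initial actions and tie-breaking are fixed, this is a learning scheme with $z_i(k)=H_i(k)$. The robustness assumption of [1] implies **A.4**.

For classical FP, $z_i(k)$ can instead be the vector of player $i$'s action counts. This scheme has degree $\max_im_i$ without any slowing down.

### 5.3. Strongly Convergent Variant of a Learning Scheme

Let $\Psi$ have degree $D$, put $C:=3072$, and assume the following consequence of **A.1**.

**A.5.** $C\sqrt D\,\lim_{t\to\infty}\varepsilon(t)<1$.

The variant simulates one step of $\Psi$ in each block of rounds. A player writes her state and the block number into her actions by slightly biasing her strategy. In every round, all players read the last completed block from the window.

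**Blocks.** For $j\ge1$ define

$$L_j:=2^j,\qquad T_j:=\max\{t:R(t)<16L_j\},\qquad K_j:=(2T_j)^{2D},$$

$$\tau_j:=4\sqrt{L_j\log K_j},\qquad \delta_j:=12\tau_{j+1}/L_j.$$

Since $R(T_{j+1})<32L_j$ and $\log(2T_{j+1})\le2\log T_{j+1}$,

$$4\delta_j=384\sqrt{D\log(2T_{j+1})/L_j}\le C\sqrt D\,\varepsilon(T_{j+1}).\tag{5.1}$$

By **A.5**, we may fix $j_0\ge1$ with $\delta_j\le1/4$ for all $j\ge j_0$. Let $t_0$ be the first time at which $R(t)=8L_{j_0}$. For $t\ge t_0$, define $j(t)$ by $8L_{j(t)}\le R(t)<16L_{j(t)}$. Block $\nu\ge1$ consists of the rounds in $(t_{\nu-1},t_\nu]$, where $t_\nu=t_{\nu-1}+L_{j(t_{\nu-1})}$. Its *level* is $j(t_{\nu-1})$.

**Codewords.** A *label* is a pair $\lambda=(\nu,z)$ with $z\in\{1,\dots,(2\nu)^D\}$. Its level is that of block $\nu$. We regard $Z_i(\nu)$ as a subset of $\{1,\dots,(2\nu)^D\}$.

Lemma 2 assigns to each label $\lambda$ of level $l$ a *codeword* $c_\lambda\in\{-1,1\}^{L_l}$ with $c_\lambda(1)=1$. Codewords are extended by zero to all integers. For every $j\ge j_0$, all labels $\lambda,\lambda'$ of level at most $j$, all intervals $I$, and all shifts $h$ with $(\lambda',h)\ne(\lambda,0)$, they satisfy

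$$\Big|\sum_{s\in I}c_\lambda(s)\Big|\le\tau_j,\qquad\Big|\sum_sc_\lambda(s)c_{\lambda'}(s+h)\Big|\le\tau_j.\tag{5.2}$$

The codebook depends only on $R$ and $D$.

**Writing.** Player $i$'s *signal* $x_i(t)$ is $1$ if $a_i(t)=e_1$ and $0$ otherwise. She plays $e_2$ through round $t_0$. In block $\nu$, of level $j$, she uses the codeword $c$ of $(\nu,z_i(\nu))$. Number the positions in this block $s=1,\dots,L_j$.

If $\nu=1$, she plays $e_1$ or $e_2$ so that her signal equals $\mu(s):=(1+c(s))/2$. If $\nu\ge2$, her *target* at position $s$ is

$$(1-4\delta_j)\,\xi_i(\nu-1)+\delta_j(2+c(s))\,e_1+\delta_j(2-c(s))\,e_2,\tag{5.3}$$

and $\mu(s)\in[\delta_j,1-\delta_j]$ denotes the weight that the target gives to $e_1$. In both cases,

$$\mu(s)=\alpha+\delta c(s)\quad\text{for constants }\alpha\in[0,1],\ \delta\in[\delta_j,1/2].\tag{5.4}$$

Call a word $x\in\{0,1\}^{L_j}$ *admissible* if, for $l\in\{j,j+1\}$, every label $\lambda$ of level at most $l$, and every shift $h$,

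$$\Big|\sum_{s=1}^{L_j}\big(x(s)-\mu(s)\big)c_\lambda(s+h)\Big|\le\tau_l.\tag{5.5}$$

The signal word in block 1 is admissible. In later blocks, the player uses her target whenever both values of the next signal leave her word extendable to an admissible one. Otherwise the round is *forced*: she plays whichever of $e_1,e_2$ keeps it extendable. Admissible words exist by Lemma 3, so every completed word is admissible.

**Reading.** We now recover the data needed for writing from $W(t)$ alone. If the window is shorter than $8L_{j_0}$, the player plays $e_2$. Otherwise its length gives $j=j(t)$. For each player $i$ and each codeword $c$ of level at most $j$, consider every placement $(v,v+|c|]$ inside the last $2L_j$ rounds, where $|c|$ is the length of $c$. The placement is *detected* if

$$\sum_{s=1}^{|c|}c(s)\,x_i(v+s)>9\tau_j.\tag{5.6}$$

This test uses only positions relative to the end of the window.

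* If there are detections, the player takes the latest one for each $i$. She interprets their labels as $(\nu,z_i(\nu))$, and the rounds after them as the beginning of block $\nu+1$. She computes her own $z_i(\nu+1)$ and $\xi_i(\nu)$ and follows the writing rule.
* If there are none, she takes block 1 to be in progress. It began at her first signal $1$ in the window, or begins in the next round if there is no such signal.

On a window for which these instructions are undefined, she plays $e_2$. We will see that no such window occurs. This defines the *strongly convergent variant of $\Psi$*. It is stationary and uncoupled, and has recall $R$.

### 5.4. General Results

**Theorem 5.1.**

*(i) Let $\Psi$ have degree $D$ and assume **A.5**. There is a deterministic sequence $k(t)\to\infty$, with $k(t)\ge t/R(t)$ for large $t$, such that the strongly convergent variant a.s. satisfies*

$$\|g(t)-\xi(k(t))\|\le C\sqrt D\,\varepsilon(t)\quad\text{for all large }t.$$

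*(ii) Under **A.1**, every learning scheme, and in particular every FP-type algorithm, has a stationary uncoupled variant with recall $R$ such that $d(g(t),E)\to0$ a.s. for every game and set $E$ for which **A.4** holds.*

The converse restricts only one player and allows her rule to depend on $t$. Her opponents may use arbitrary functions of the whole history, and these may depend on the game.

**Theorem 5.2.** *Fix a rule with recall $R$ for player 1.*

*(i) If **A.1** fails, there is a countable set $S\subset\Delta_1$ such that, whatever the opponents' rules, $\mathbb P(g(t)\to p)=0$ for every $p\in\Delta^n$ with $p_1\notin S$. In particular, strong learning in $\Gamma_\theta$ has probability zero for all but countably many $\theta$.*

*(ii) Let $0<\eta\le1/8$. Suppose that in every $\Gamma_\theta$, with positive probability, $\|g(t)-p^\theta\|\le\eta$ for all large $t$. Then*

$$\liminf_{t\to\infty}\frac{R(t)}{\log t}\ge\frac1{240\eta^2}.$$

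*(iii) Suppose that **A.1** holds and that $R(t)\le t^a$ for large $t$, where $0<a<1$. Then, for Lebesgue-almost every $\theta$, play in $\Gamma_\theta$ satisfies*

$$\limsup_{t\to\infty}\frac{\|g(t)-p^\theta\|}{\varepsilon(t)}\ge\sqrt{\frac{1-a}{3840}}\quad\text{a.s.}$$

### 5.5. Some Useful Properties

A block $\nu$ of level at most $j$ has $\nu\le t_{\nu-1}\le T_j$. Hence there are at most $T_j\le K_j$ such blocks, and at most $T_j(2T_j)^D\le K_j$ labels of level at most $j$.

Since $T_j\ge16L_j-1$, we have $K_j\ge(30L_j)^2$. The sequence $\tau_j$ is increasing, and $\delta_j\ge1/L_j\ge1/K_j$.

Finally, a round $t$ in a block of level $j$ has $R(t)<17L_j$, so $t\le T_{j+1}$.

### 5.6. Proof of Theorem 5.1

We first show by induction on $t$ that play follows the writing rule on every sample path. This holds through round $t_0$. Suppose it holds through round $t\ge t_0$. By Lemma 4, the detections are exactly the completed blocks lying in the last $2L_{j(t)}$ rounds, with their true labels. They include the last completed block, if there is one.

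If $t\ge t_1$, each player therefore recovers the correct block number, joint state and position. If $t<t_1$, nothing is detected. In that case the window contains all of block 1 played so far, and its start is identified correctly because earlier signals are $0$ and $c(1)=1$. In both cases round $t+1$ follows the writing rule. Thus the simulation of $\Psi$ is exact.

By Lemma 3, a given player has a forced round in a given block of level $j$ with probability at most $8K_j^{-29}$. There are at most $K_j$ such blocks, and $\sum_jK_j^{-28}<\infty$. By the Borel–Cantelli lemma, a.s. only finitely many rounds are forced.

For $t$ in block $\nu\ge2$, put $k(t):=\nu-1$, so that $k(t)\to\infty$. If the block has level $j$ and no player is forced in round $t$, then (5.3), (5.1) and $t\le T_{j+1}$ give

$$\|g(t)-\xi(k(t))\|\le4\delta_j\le C\sqrt D\,\varepsilon(t).$$

Each of the first $\nu$ blocks has length at most $R(t)/8$. For $t\ge2t_0$ it follows that $\nu\ge8(t-t_0)/R(t)\ge4t/R(t)$. Since $R(t)\le t$, this gives $k(t)\ge t/R(t)$ and proves (i).

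For (ii), slow the scheme down as in Section 5.1 and apply (i). ∎

### 5.7. Proof of Theorem 5.2

For $\pi,g\in\Delta^n$ define

$$Q(\pi,g):=\sum_{y\in Y:\,\pi(y)>0}\frac{\pi(y)^2}{g(y)}.$$

Let $G_u(p,\eta)$ be the event that $\|g(s)-p\|\le\eta$ for all $u/2<s\le u$, and put $J_u:=\lfloor u/(2R(u)+2)\rfloor$.

Suppose that $\|p_1-p_1'\|>2\eta$, and that for some $\pi$ we have $Q(\pi,g)\le e^\chi$ whenever $g$ is within $\eta$ of $p$ or $p'$. Lemma 5 shows that any two laws of play $\mathbb P,\mathbb P'$ in which player 1 uses the fixed rule satisfy

$$\min\big\{\mathbb P(G_u(p,\eta)),\ \mathbb P'(G_u(p',\eta))\big\}\le\exp\big(-\tfrac18J_ue^{-\chi R(u)}\big).\tag{5.7}$$

*(i)* Choose $B>0$ with $R(u)\le B\log u$ for infinitely many $u$. Let $\mathcal L$ be the set of profiles $p$ such that $\mathbb P(g(t)\to p)>0$ for some rules of the opponents. Take $p,p'\in\mathcal L$ with the same support and with $Q(p',p)<e^{1/(2B)}$, and let $\mathbb P,\mathbb P'$ be corresponding laws.

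Suppose that $p_1\ne p_1'$. By continuity, (5.7) applies with $\pi=p'$, $\chi=1/(2B)$ and a small $\eta>0$. Along the chosen $u$, its right side is at most $\exp(-J_uu^{-1/2}/8)$, which tends to zero. Its left side has a positive lower limit by Fatou's lemma. This contradiction shows that $p_1=p_1'$.

Now $Q(p',p)\to1$ as $p'\to p$ with fixed support. So $p\mapsto p_1$ is locally constant on the part of $\mathcal L$ with any given support. A locally constant function on a subset of Euclidean space takes countably many values, and there are finitely many supports. Take $S=\{p_1:p\in\mathcal L\}$.

*(ii)* Suppose that $\eta\le1/8$ and $2\eta<|\theta-\theta'|\le4\eta$. If $g=(x,y)$ is within $\eta$ of $p^\theta$ or $p^{\theta'}$, then $|x-\theta|\le5\eta$, $x(1-x)\ge7/64$ and $y(1-y)\ge15/64$. Consequently

$$Q(p^\theta,g)=\Big(1+\frac{(x-\theta)^2}{x(1-x)}\Big)\Big(1+\frac{(y-1/2)^2}{y(1-y)}\Big)\le e^{240\eta^2}.\tag{5.8}$$

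Apply (5.7) with $\theta=1/4$, $\theta'=1/4+4\eta$ and $\chi=240\eta^2$. If the conclusion of (ii) failed, the right side would tend to zero along a subsequence. By hypothesis the left side has a positive lower limit, a contradiction.

*(iii)* Put $\sigma:=\sqrt{(1-a)/3840}$. Since $\varepsilon(t)\ge t^{-1/2}$ for $t\ge3$, there are infinitely many $t$ with $\varepsilon(t)\le2\varepsilon(2t)$. For each of them choose $u\ge2t$ with $\log u/R(u)\ge\varepsilon(2t)^2/2$. This gives an unbounded set of $u$ for which

$$\sigma\varepsilon(s)\le\eta_u:=\sigma\sqrt{8\log u/R(u)}\quad\text{for all }s>u/2.$$

Here $\eta_u\to0$ and $240\eta_u^2R(u)=\frac{1-a}2\log u$. Also, $J_u\ge u^{1-a}/5$ for large $u$. With $\chi=240\eta_u^2$, the right side of (5.7) therefore tends to zero.

Let $\Theta_m$ be the set of $\theta$ for which, with probability at least $1/m$, $\|g(t)-p^\theta\|\le\sigma\varepsilon(t)$ for all $t\ge m$. For large $u$ in our set, (5.7) and (5.8) show that no two points of $\Theta_m$ are at a distance in $(2\eta_u,4\eta_u]$. Hence no two points of its closure are at distance $3\eta_u$.

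By Steinhaus's theorem, the difference set of a set of positive measure contains a neighborhood of zero. The closure of $\Theta_m$ is therefore null. For $\theta\notin\bigcup_m\Theta_m$, a.s. $\|g(t)-p^\theta\|>\sigma\varepsilon(t)$ infinitely often. ∎

## 6. Applications of the General Results

### 6.1. Strong Convergence in Classical and Generalized Weakened FP

**Corollary 1.** *Assume **A.1**.*

*(i) In the games of Theorem 3.1, classical FP and GWFP with prescribed step sizes and $M=0$ have stationary uncoupled variants with recall $R$ that learn $NE$ strongly.*

*(ii) Suppose that $\Gamma$ has the same best responses as an $m_1\times m_2$ zero-sum game, and that $R(t)\le t^{2/(m_1+m_2)}$ for large $t$. Then the variant of classical FP satisfies $d(g(t),NE)=O(\varepsilon(t))$ a.s.*

*Proof.* Part (i) follows from Theorems 3.1 and 5.1(ii).

For (ii), let $m=m_1+m_2-2$. In a zero-sum game, the duality gap of FP after $k$ steps is $O(k^{-1/m})$ [19]. The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [20]. Applied to the sets of optimal strategies, this gives $d(\xi(k),NE)=O(k^{-1/m})$. For large $t$,

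$$k(t)^{-1/m}\le(R(t)/t)^{1/m}\le R(t)^{-1/2}\le\varepsilon(t).$$

Now apply Theorem 5.1(i). ∎

By Theorem 5.2(iii), for $R(t)\le\sqrt t$ this variant has the optimal order of error in almost every $\Gamma_\theta$.

### 6.2. Strong Convergence in Empirical Centroid FP

In empirical centroid FP, each player best responds as if every opponent used $\bar q=\frac1n\sum_iq_i$. Suppose that the players share an action set and a permutation-invariant utility. Then $(\bar q,\dots,\bar q)$ converges to the set of symmetric Nash equilibria. Moreover, $q$ converges to the set of mean-centric equilibria, in which each strategy is a best response to the centroid [1, Section 6.3]. Both statements are instances of **A.4**, so Theorem 5.1(ii) gives the following.

**Corollary 2.** *In these games and under **A.1**, each of the two sets is learned strongly by a stationary uncoupled variant with recall $R$.*

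### 6.3. Strong Convergence in Arbitrary Games

The next result determines the recall needed to overcome the impossibility theorem of [3].

**Corollary 3.** *Fix the action sets, and consider utilities with values in $[-1,1]$.*

*(i) Uncoupled rules with recall $R$ that learn $NE$ strongly in every game exist if and only if **A.1** holds. They can be taken to be stationary.*

*(ii) For $0<a<1$ there is a constant $C'$, depending only on $a$ and the action sets, with the following property. If $R(t)\le t^a$ for large $t$ and $C'\lim_t\varepsilon(t)<1$, then there are stationary uncoupled rules with recall $R$ such that, in every game, a.s. $\operatorname{gap}(g(t))\le C'\varepsilon(t)$ for all large $t$.*

*Proof.* Fix an integer $b\ge1$. Let $z_i(k)$ be $u_i$ rounded down to multiples of $k^{-b}$. Let $\xi(k)$ be an equilibrium of the rounded game, selected by a common rule. This scheme has degree $(b+1)|Y|$, and $\operatorname{gap}(\xi(k))\le k^{-b}$. By compactness, **A.4** holds with $E=NE$. Theorem 5.1(ii) gives sufficiency in (i).

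For (ii), take $b\ge1/(2-2a)$. Then $k(t)^{-b}\le t^{-1/2}\le\varepsilon(t)$ for large $t$. The gap is Lipschitz, with a constant depending only on the action sets, so Theorem 5.1(i) gives the claim.

For necessity in (i), extend $\Gamma_\theta$ to the given action sets. Players 1 and 2 receive $-1$ for using an extra action, and treat each other's extra actions as action 2. Every other player has a strictly dominant action. Then $u_1$ does not depend on $\theta$, and in the unique equilibrium player 1 uses her first action with probability $\theta$. Apply Theorem 5.2(i). ∎

In $\Gamma_\theta$, the two players' gains from deviating sum to at least $\frac12|x-\theta|+\frac14|y-\frac12|$. Hence $\operatorname{gap}(p)\ge\|p-p^\theta\|/8$, and Theorem 5.2 shows that the order in (ii) is optimal already for $2\times2$ games. In particular, for small $\eta$, recall of order $\eta^{-2}\log t$ is sufficient, and in general necessary, for all late strategies to be $\eta$-equilibria a.s.

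## 7. Conclusions

Weak learning can be converted into strong learning using only recent actions, with no robustness assumption. The conversion is always possible exactly when recall grows faster than $\log t$. For recall at most $t^a$ with $a<1$, its optimal error is given by (1.1).

Recall counts visible rounds rather than stored bits. The general construction requires a shared codebook and exact observation of actions, and we have not optimized its constants or its computational cost. Windowed FP covers fewer algorithms, but needs no code and recovers from any finite history. It would be useful to have a general conversion with these two properties.

## Appendix

### Intermediate Results

**Lemma 1.** *Under **A.2–A.3**, windowed FP satisfies $\tilde q(t)-\hat q(t)\to0$ a.s.*

*Proof.* By **A.2**, $R(t)=o(t)$ and $R(t)/\log t\to\infty$. By (4.1), $a(s)-\hat q(s-1)$ is the sum of the martingale difference $a(s)-g(s)$ and a term of norm at most $\rho(s-1)$. The Azuma–Hoeffding inequality, a union bound over $k$ and the Borel–Cantelli lemma give

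$$\zeta(t):=\frac1{R(t)}\max_{t-R(t)\le k<t}\Big\|\sum_{s=k+1}^t\big(a(s)-\hat q(s-1)\big)\Big\|\to0\quad\text{a.s.}$$

Fix such a path. The weighted sum in (4.2) equals $\sum_{k=t-R(t)}^{t-1}\sum_{s=k+1}^ta(s)$. Thus replacing each $a(s)$ by $\hat q(s-1)$ in the definition of $\hat q(t)$ or $\tilde q(t)$ changes it by at most $2\zeta(t)$.

Take any $s_m\to\infty$ and set $f_m(x):=\hat q(s_m+\lfloor xR(s_m)\rfloor)$. We have $\|\hat q(t+1)-\hat q(t)\|\le1/R(t)$. By **A.3**, $R(s_m+\lfloor xR(s_m)\rfloor)/R(s_m)\to1$ locally uniformly in $x$. The Arzelà–Ascoli theorem, applied to linear interpolations, gives a subsequence of $f_m$ converging locally uniformly to a bounded continuous function $f$ on $\mathbb R$.

The replacement estimate for $\hat q$ yields $f(x)=\int_{x-1}^xf(y)\,dy$ for all $x$. By the Choquet–Deny theorem [21], a bounded continuous function invariant under convolution with a probability measure has every point of that measure's support as a period. Hence $f$ is constant.

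Now $\hat q(s_m)=f_m(0)$, and $\tilde q(s_m)$ is within $2\zeta(s_m)$ of a convex combination of values of $f_m$ on $[-1,0]$. Both converge to $f(0)$ along the subsequence. Since $(s_m)$ was arbitrary, the lemma follows. ∎

**Lemma 2.** *There are codewords satisfying (5.2) and $c_\lambda(1)=1$.*

*Proof.* Choose all entries as independent uniform signs. Each sum in (5.2) then consists of at most $L_j$ independent uniform signs. For $\lambda=\lambda'$ and $h\ne0$, this holds because the pairs $\{s,s+h\}$ form a forest. By Hoeffding's inequality, each condition fails with probability at most $2e^{-\tau_j^2/(2L_j)}=2K_j^{-8}$.

For a given $j$ there are at most $K_jL_j^2+2K_j^2L_j\le3K_j^3$ nontrivial conditions. Since $\sum_j6K_j^{-5}<1$, some choice satisfies all of them. Multiplying each codeword by its first entry preserves (5.2). ∎

**Lemma 3.** *Consider a player and a block $\nu\ge2$ of level $j$ under the writing rule. Admissible words exist, and the probability that she has a forced round in this block is at most $8K_j^{-29}$.*

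*Proof.* Let $X(1),\dots,X(L_j)$ be independent Bernoulli variables with means $\mu(s)$. For each $l\in\{j,j+1\}$ there are at most $2K_lL_l\le2K_l^2$ nontrivial conditions (5.5). By Hoeffding's inequality, $X$ violates each with probability at most $2e^{-2\tau_l^2/L_j}\le2K_l^{-32}$. So $X$ is inadmissible with probability at most $8K_j^{-30}<1$.

Couple the player's signals with $X$ so that they agree before the first forced round. Whether that round is at position $s$ is determined by $X(1),\dots,X(s-1)$. If it is, $X(s)$ takes the forbidden value with conditional probability at least $\delta_j$, and then $X$ is inadmissible. Thus

$$\delta_j\,\mathbb P(\text{some round is forced})\le8K_j^{-30}.$$

The claim follows from $\delta_j\ge1/K_j$. ∎

**Lemma 4.** *Suppose that play follows the writing rule through round $t\ge t_0$, and let $j=j(t)$. A placement inside the last $2L_j$ rounds is detected for player $i$ if and only if it coincides with a completed block and has the label she used there. The last completed block, if any, is such a placement.*

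*Proof.* Every block begun by round $t$ has level at most $j$. If such a block $\nu$ meets $(t-2L_j,t]$, then $t_{\nu-1}\ge t-3L_j$. Hence $R(t_{\nu-1})\ge5L_j\ge8L_{j-1}$, and the block has level $j-1$ or $j$. A placement has length at most $L_j$, so it meets at most three blocks. Rounds up to $t_0$ contribute zero to (5.6).

Consider the contribution of one block, with codeword $c'$, to (5.6). By (5.4), the signal in that block decomposes as

$$x=(x-\mu)+\alpha+\delta c'.$$

The first term contributes at most $\tau_j$ in absolute value, by (5.5) with $l=j$. For an unfinished block, apply (5.5) to any admissible completion; the unplayed positions lie outside the placement. The second term contributes at most $\tau_j$ in absolute value by (5.2). So does the third, unless the placement coincides with the block and has its label. An incorrect placement therefore has a sum of at most $9\tau_j$.

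A correct placement has level $l\ge j-1$. Its sum is at least

$$\delta_lL_l-2\tau_j=12\tau_{l+1}-2\tau_j\ge10\tau_j.$$

Finally, if $t_\nu\le t<t_{\nu+1}$ with $\nu\ge1$, then blocks $\nu$ and $\nu+1$ both have length at most $L_j$. So block $\nu$ lies in $(t-2L_j,t]$. ∎

**Lemma 5.** *Let player 1 use the same rule with recall $R$ under $\mathbb P$ and $\mathbb P'$. Suppose that $\|p_1-p_1'\|>2\eta$, and that $Q(\pi,g)\le e^\chi$ for every $g\in\Delta^n$ within $\eta$ of $p$ or $p'$. Then (5.7) holds for every $u\ge1$.*

*Proof.* Let $r=R(u)$. Choose $J_u$ disjoint segments of $r+1$ consecutive rounds in $(u/2,u]$. In each segment, player 1's last strategy is a function of the word $w\in Y^r$ played in the first $r$ rounds. Let $A$ and $A'$ be the sets of words for which this strategy is farther than $\eta$ from $p_1$ and from $p_1'$, respectively.

Since $A\cup A'=Y^r$, one of the two sets has $\pi^{\otimes r}$-measure at least $1/2$. By symmetry, assume that $A$ does so in at least $J_u/2$ segments. Call these segments selected.

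Modify $\mathbb P$ by using $p$ in any round of $(u/2,u]$ whose prescribed profile is farther than $\eta$ from $p$. The action sequences along which no replacement occurs are exactly those in $G_u(p,\eta)$, and their probability is unchanged.

Under the modified law, let $P$ be the distribution of a segment's word, conditional on any earlier history. Summing out the letters from last to first gives

$$\sum_{w:\,\pi^{\otimes r}(w)>0}\frac{\pi^{\otimes r}(w)^2}{P(w)}\le e^{\chi r}.$$

For a selected segment, the Cauchy–Schwarz inequality now gives $1/4\le\pi^{\otimes r}(A)^2\le P(A)e^{\chi r}$. On $G_u(p,\eta)$, no selected segment has its word in its set $A$. Conditioning successively on the segments,

$$\mathbb P(G_u(p,\eta))\le\big(1-\tfrac14e^{-\chi r}\big)^{J_u/2}\le\exp\big(-\tfrac18J_ue^{-\chi r}\big).\qquad∎$$

## References

[1] B. Swenson, S. Kar and J. Xavier. From weak learning to strong learning in fictitious play type algorithms. arXiv:1504.04920, 2015.

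[2] B. Swenson, S. Kar, J. Xavier and D. S. Leslie. Robustness properties in fictitious-play-type algorithms. *SIAM J. Control Optim.* 55, 2017. arXiv:1609.08830.

[3] S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games Econ. Behav.* 57:286–303, 2006.

[4] D. S. Leslie and E. J. Collins. Generalised weakened fictitious play. *Games Econ. Behav.* 56:285–298, 2006.

[5] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games Econ. Behav.* 5, 1993.

[6] D. Fudenberg and D. M. Kreps. Learning mixed equilibria. *Games Econ. Behav.* 5, 1993.

[7] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games Econ. Behav.* 60, 2007.

[8] Y. Cai, H. Luo, C.-Y. Wei and W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464, 2025.

[9] S. Hait, P. Li, H. Luo and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

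[10] Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

[11] Y. Cheng, J. Sun and B. Feng. Last-iterate convergence with optimal regret from action counts alone. arXiv:2612.22793, 2026.

[12] D. P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games Econ. Behav.* 109, 2018.

[13] A. Neyman and D. Okada. Growth of strategy sets, entropy, and nonstationary bounded recall. *Games Econ. Behav.* 66, 2009.

[14] R. Peretz. The strategic value of recall. *Games Econ. Behav.* 74, 2012.

[15] G. J. Mailath and W. Olszewski. Folk theorems with bounded recall under (almost) perfect monitoring. *Games Econ. Behav.* 71, 2011.

[16] M. Barlo, G. Carmona and H. Sabourian. Bounded memory folk theorem. *J. Econ. Theory* 163, 2016.

[17] H. P. Young. The evolution of conventions. *Econometrica* 61, 1993.

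[18] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econ. Behav.* 69, 2010.

[19] H. N. Shapiro. Note on a computation method in the theory of games. *Comm. Pure Appl. Math.* 11, 1958.

[20] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[21] G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 1960.
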